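# Minimax Alpha Seeding for Least Squares SVM Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

*This paper determines how good a starting point for a Least Squares SVM can be obtained, in the worst case, from solutions at other values of the regularization parameter $C$. Error means relative error in the dual objective, and the earlier solutions may be any vectors that meet prescribed tolerances. Maximizing the dual over their span needs no kernel evaluations. For every finite grid and every choice of tolerances, the worst-case error of this seed is given exactly by a Nevanlinna–Pick problem. No rule that sees the $m$ inputs only through the stored solutions, their gradients and $o(m^2)$ new kernel values has a smaller worst-case error, even for Gaussian kernel classification (with unrestricted input dimension). Over all finite grids of values up to $C$, each solved with error $\epsilon$, the infimum of the worst-case error at $2C$ is exactly $\sqrt\epsilon$.*

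## 1 Introduction

This paper is about alpha seeding for Least Squares SVMs (LS-SVMs) and kernel ridge regression. When $C$ is tuned, the same training set is solved many times, and each run can be started from the results of earlier runs. DeCoste and Wagstaff (2000) proposed this for SVMs. Keerthi and Shevade (2003) used it in their SMO algorithm for LS-SVMs. They doubled $C$ repeatedly and started each run from the previous solution $\alpha$ or from $2\alpha$. The two rules cost about the same, and both helped little at large $C$. This raises a question: are the rules weak, or do the earlier runs contain little information about the next one?

Analyses of warm starts in machine learning have mostly dealt with a single earlier solution (Chu et al., 2015; Daneshmand et al., 2017; Ndiaye et al., 2019). In scientific computing it is standard to project onto the span of several (Fischer, 1998). With exact earlier solutions this is the reduced basis, or rational Krylov, method. It converges exponentially on suitable grids (Maday et al., 2002) and has error bounds from rational approximation (Beckermann and Reichel, 2009; Knizhnerman et al., 2009). Inexact solutions have been handled by stability estimates (Binev et al., 2011). To our knowledge, the exact worst case for inexact solutions has not been found, nor has projection been shown optimal among all seeding rules.

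We settle both points, for the relative error in the dual objective and in exact arithmetic. The worst-case error of projection is the value of an interpolation problem for bounded analytic functions, and $o(m^2)$ new kernel evaluations cannot lower it. The worst case ranges over training sets of any size and dimension, and over all earlier solutions that meet the tolerances, whichever solver produced them. When $C$ is multiplied by $\delta>1$, the best grids carry over the fraction $\frac2\pi\arcsin\delta^{-1/2}$ of the correct digits as the tolerance tends to zero. For doubling the fraction is exactly one half, at every tolerance. With the grid and stopping test of Keerthi and Shevade, five stored solutions guarantee an error below $0.0019$, and no rule can guarantee less than $0.0007$. Their two rules have worst-case errors $1/4$ and $1$, even from an exact solution.

Several tools are borrowed. Lemmas 1 and 2 adapt the image parameters and symmetric lattices of electrical filter theory (Cauer, 1958). Hidden blocks have been used for kernel query lower bounds by Cesa-Bianchi et al. (2015) and Fernandez et al. (2019). The scalar extremal problem of section 6 goes back to Heins (1945); see also Osipenko (2000). Brown and Grabovsky (2024) found a related power law for extrapolating completely monotone functions. Our contribution is the exact equivalence between seeding and such scalar problems.

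Section 2 states the problem. Section 3 gives the seeding algorithm and its error bound, and section 4 proves the matching lower bound. The bound is made explicit for a given grid in section 5 and for the best grid in section 6. Section 7 applies the results to SMO, section 8 removes the threshold parameter, and section 9 concludes. Pseudocode is in the appendix.

## 2 Problem Formulation

Let $\{(x_i,y_i)\}_{i=1}^m$ be a training set whose targets are not all equal, and let $K$ be its positive semidefinite kernel matrix. Write $e$ for a vector of ones and $H=\{\alpha: e\cdot\alpha=0\}$. The LS-SVM dual is

$$\max_{\alpha\in H}\ f_C(\alpha)=y\cdot\alpha-\tfrac12\,\alpha\cdot(K+I/C)\alpha. \tag{2.1}$$

Its optimal value $f_C^\star$ is positive. We measure a point by

$$\mathrm{err}_C(\alpha)=1-f_C(\alpha)/f_C^\star, \tag{2.2}$$

so the cold start $\alpha=0$ has error 1.

SMO keeps the vector $F=(K+I/C)\alpha-y$ in a cache. The duality gap of Keerthi and Shevade (2003) simplifies to

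$$Dgap=\tfrac C2\|F-be\|^2\ \ge\ f_C^\star-f_C(\alpha), \tag{2.3}$$

where the threshold $b$ is the mean or the midrange of the $F_i$. Their stopping test is

$$Dgap\le\epsilon f_C(\alpha), \tag{2.4}$$

which implies $\mathrm{err}_C(\alpha)\le\epsilon$.

Fix $n\ge1$, distinct positive numbers $C,C_1,\dots,C_n$ and tolerances $\epsilon_j\in[0,1)$. A *record* consists of points $\alpha^1,\dots,\alpha^n\in H$ with their caches $F^j=(K+I/C_j)\alpha^j-y$. It is *admissible* if

$$\mathrm{err}_{C_j}(\alpha^j)\le\epsilon_j\quad\forall j. \tag{2.5}$$

A *seeding rule* receives these parameters, $y$ and the record, and returns a starting point for the problem at $C$. It may be randomized and may adaptively request entries of $K$. It has no other access to the inputs.

## 3 Seeding Algorithm

The caches determine the action of $K$ on the span $V$ of the $\alpha^j$. Hence $f_C$ can be maximized over $V$ in $O(mn^2+n^3)$ operations, with no kernel evaluations.

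**Span Seeding.**

1. Compute $u^j=F^j+y+(1/C-1/C_j)\alpha^j$, which equals $(K+I/C)\alpha^j$.
2. Find any solution $c$ of the normal equations $\sum_j(\alpha^i\cdot u^j)c_j=y\cdot\alpha^i$, $i=1,\dots,n$.
3. Return $\hat\alpha=\sum_jc_j\alpha^j$, with cache $\sum_jc_ju^j-y$.

To describe its error, let $\mathcal S$ be the set of functions $B$ that are holomorphic for $\operatorname{Re}s>0$, satisfy $|B|\le1$, and are real on $(0,\infty)$. Define

$$J(r)=\Big(\frac{2r}{1+r^2}\Big)^2,\qquad r_j=\frac{\sqrt{\epsilon_j}}{1+\sqrt{1-\epsilon_j}}. \tag{3.1}$$

The function $J$ is even and increasing on $[0,1]$, and $J(r_j)=\epsilon_j$. With $s_0=\sqrt C$ and $s_j=\sqrt{C_j}$, put

$$\beta=\max\{B(s_0): B\in\mathcal S,\ |B(s_j)|\le r_j,\ j=1,\dots,n\},\qquad W=J(\beta). \tag{3.2}$$

The maximum exists by Montel's theorem. By Pick's theorem, $\beta$ is the largest $\xi_0$ for which there are $\xi_j\in[-r_j,r_j]$ that make the matrix $[(1-\xi_i\xi_j)/(s_i+s_j)]_{i,j=0}^n$ positive semidefinite. So $W$ is given by a small finite-dimensional problem. It depends only on the tolerances and the ratios $C_j/C$.

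We first study hyperplanes. A *model* $(A,y,z)$ consists of a positive semidefinite operator $A$ on a finite-dimensional Euclidean space and linearly independent vectors $y,z$. Its objective is $f_{C'}(a)=y\cdot a-\frac12a\cdot(A+I/C')a$. With $R=(A+I/C')^{-1}$, the maxima over the whole space and over $z^\perp$ are

$$\tfrac12\,y\cdot Ry\qquad\text{and}\qquad\tfrac12\Big[y\cdot Ry-\frac{(y\cdot Rz)^2}{z\cdot Rz}\Big]. \tag{3.3}$$

Set $C'=s^2$ and $G_{uv}(s)=u\cdot(sA+s^{-1}I)^{-1}v=(u\cdot Rv)/s$. The least error on $z^\perp$ is then

$$\mathcal E(s)=\frac{G_{yz}(s)^2}{G_{yy}(s)G_{zz}(s)}. \tag{3.4}$$

**Lemma 1.** *For every model there is a $B\in\mathcal S$ such that $\mathcal E(s)=J(B(s))$ for all $s>0$.*

**Proof.** By the spectral theorem, $G_{yy}$ and $G_{zz}$ are positive combinations of functions $1/(\lambda s+1/s)$ with $\lambda\ge0$. They therefore have positive real part when $\operatorname{Re}s>0$. The same is true of $G_0=G_{yy}-G_{yz}^2/G_{zz}$. Indeed, by (3.3), $G_0$ is the function $G_{yy}$ formed from the compression of $A$ to $z^\perp$ and the nonzero projection of $y$ on $z^\perp$.

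The principal square roots of these three functions have arguments in $(-\pi/4,\pi/4)$. Hence

$$B=\frac{G_{yz}}{\sqrt{G_{zz}}\,\big(\sqrt{G_{yy}}+\sqrt{G_0}\big)}$$

is holomorphic, and it is real on $(0,\infty)$. Since $G_{yz}^2/G_{zz}=G_{yy}-G_0$,

$$B^2=\frac{\sqrt{G_{yy}}-\sqrt{G_0}}{\sqrt{G_{yy}}+\sqrt{G_0}}.$$

The two roots here make an acute angle, so $|B|<1$. Finally,

$$J(B)=1-\Big(\frac{1-B^2}{1+B^2}\Big)^2=1-\frac{G_0}{G_{yy}}=\mathcal E.\qquad\blacksquare$$

**Theorem 1.** *For every training set and every admissible record, span seeding gives $\mathrm{err}_C(\hat\alpha)\le W$.*

**Proof.** Work in $H$. Let $A$ be the compression of $K$ to $H$, and replace $y$ by its projection on $H$. The gradient $z=y-(A+I/C)\hat\alpha$ is orthogonal to $V$. If $z=0$ the error is zero.

Otherwise $(A,y,z)$ is a model, because $z\cdot\alpha^1=0$ while $y\cdot\alpha^1\ge f_{C_1}(\alpha^1)>0$. Take $B$ from Lemma 1. Each $\alpha^j$ lies in $z^\perp$, so $\mathcal E(s_j)\le\epsilon_j$, that is, $|B(s_j)|\le r_j$. Both $B$ and $-B$ are thus feasible in (3.2), and $|B(s_0)|\le\beta$. The gradient at $\hat\alpha$ is normal to $z^\perp$, so $\hat\alpha$ maximizes $f_C$ over this whole hyperplane. Therefore $\mathrm{err}_C(\hat\alpha)=\mathcal E(s_0)\le J(\beta)$. ■

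## 4 Optimality of the Algorithm

The lower bound has three parts. We realize a given $B$ by a model, turn the model into a Gaussian kernel matrix, and hide many copies of that matrix in one training set. To cover the stopping test (2.4) as well, we write

$$\epsilon'=\frac{2\epsilon}{1-\sqrt\epsilon-2\epsilon}\qquad(0\le\epsilon<1/4). \tag{4.1}$$

**Lemma 2.** *Let $B\in\mathcal S$ with $\sup|B|<1$. There is a model with $A$ positive definite such that $\mathcal E(s_j)=J(B(s_j))$ for $j=0,\dots,n$. Moreover, if $j\ge1$ and $\mathcal E(s_j)\le\epsilon<1/4$, then some $a\in z^\perp$ satisfies*

$$\tfrac{C_j}2\|(A+I/C_j)a-y\|^2\le\epsilon'f_{C_j}(a). \tag{4.2}$$

**Proof.** The functions $Z_\pm=(1\pm B)/(1\mp B)$ are bounded and have positive real part. For $s>0$, Poisson's formula gives

$$Z_\pm(s)=\frac2\pi\int_0^\infty\frac{s}{s^2+t^2}\operatorname{Re}Z_\pm(it)\,dt.$$

The integral of an integrable $\mathbb R^N$-valued function against a positive measure is a finite nonnegative combination of its values (Richter, 1957). Apply this to the values and first $s$-derivatives of $s/(s^2+t^2)$ at $s_0,\dots,s_n$. Note that $s/(s^2+t^2)=\lambda/(\lambda s+1/s)$ with $\lambda=t^{-2}$. We obtain positive diagonal matrices $A_\pm$ and nonzero vectors $y_\pm$ such that $y_\pm\cdot(sA_\pm+s^{-1}I)^{-1}y_\pm$ agrees with $Z_\pm$ to first order at every $s_j$.

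Take $A=A_+\oplus A_-$, $y=(y_+,y_-)$ and $z=(y_+,-y_-)$. To first order at every $s_j$,

$$G_{yy}=G_{zz}=2\,\frac{1+B^2}{1-B^2},\qquad G_{yz}=\frac{4B}{1-B^2}.$$

The first claim now follows from (3.4).

For the second, let $R=(A+I/C_j)^{-1}$ and

$$a=Ry-\frac{z\cdot Ry}{\|Rz\|^2}R^2z.$$

Then $z\cdot a=0$. The left side of (4.2) equals $\Gamma=\mathcal E(s_j)f^\star_{C_j}/\kappa$, where $\kappa=\|Rz\|^2/(C_j\,z\cdot Rz)$. The number $\kappa$ is the derivative of $\ln(sG_{zz})$ with respect to $\ln s^2$ at $s_j$. The Schwarz–Pick inequality $2s|B'|\le1-B^2$ gives, at $s=s_j$,

$$\kappa=\frac12\Big(1+\frac{4sBB'}{1-B^4}\Big)\ge\frac12\Big(1-\frac{2|B|}{1+B^2}\Big)\ge\frac{1-\sqrt\epsilon}2.$$

Also $f^\star_{C_j}\le f_{C_j}(a)+\Gamma$, because $R\preceq C_jI$. Hence $(1-\sqrt\epsilon)\Gamma\le2\epsilon(f_{C_j}(a)+\Gamma)$, which is (4.2). ■

Next let $\ell$ be a multiple of $2^d$. Let $U$ be the $\ell\times d$ matrix whose rows list each vector of $\{\pm\ell^{-1/2}\}^d$ equally often. Then $U^TU=I$ and $U^Te=0$.

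**Lemma 3.** *Let $A$ be a positive definite $d\times d$ matrix. For all large $\ell$ there is a symmetric $\ell\times\ell$ matrix $K_A$, with positive entries and unit diagonal, such that $K_AU=UA$ and the entrywise logarithm of $2K_A$ is positive semidefinite.*

**Proof.** Put $\mu=\ell^{-1/2}$ and $M=U(A-\mu I)U^T$. For large $\ell$, the matrix $M$ is positive semidefinite with entries $O(1/\ell)$. Let $g$ be half its diagonal, written as a vector. Each $g_i$ is an even function of the $i$-th row of $U$, so $U^Tg=0$. Define

$$K_A=(1-\mu)ee^T+\mu I+M-ge^T-eg^T.$$

It has unit diagonal, its entries tend to 1, and $K_AU=UA$. With $c=\ln(2-2\mu)$, Taylor expansion shows that the entrywise logarithm of $2K_A$ is

$$c\,ee^T-\ln(1-\mu)I+\frac{M-ge^T-eg^T}{1-\mu}+E,$$

where $E$ has entries $O(\ell^{-2})$ and hence norm $O(1/\ell)$. Completing the square gives

$$c\,ee^T-\frac{ge^T+eg^T}{1-\mu}\succeq-\frac{gg^T}{c(1-\mu)^2},$$

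and the right side also has norm $O(1/\ell)$. Since $-\ln(1-\mu)\ge\ell^{-1/2}$, the sum is positive semidefinite for large $\ell$. ■

**Theorem 2.** *Fix $C$, the $C_j$, the $\epsilon_j$, a Gaussian kernel width $\sigma$, a number $\eta>0$ and a function $Q(m)=o(m^2)$. For infinitely many $m$ the following holds. For every seeding rule that requests at most $Q(m)$ kernel values, there are inputs $x_i\in\mathbb R^m$, labels $y_i=\pm1$ and an admissible record on which its expected error at $C$ is at least $W-\eta$.*

*If all $\epsilon_j<1/4$, the same holds with admissibility replaced by the requirement that each $\alpha^j$ pass (2.4) at $C_j$ with tolerance $\epsilon_j'$.*

**Proof.** Multiply a maximizer in (3.2) by a constant slightly below 1. This gives a feasible $B$ with $\sup|B|<1$ and $J(B(s_0))>W-\eta$. Let $(A,y_0,z)$ be its model from Lemma 2, of dimension $d$. Scaling and rotating, we may assume that $y_0$ is the first coordinate vector. Let $a^j$ be the maximizer over $z^\perp$ at $C_j$, or, for the second statement, the vector in (4.2).

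For $0<p<1/4$ put $A_0=A$ and $A_1=A+p^{-2}zz^T$. Let $\phi_0$ and $\phi_1$ be the corresponding model objectives at $C$, and define

$$\varphi=\max\phi_0,\qquad\psi=\max_a\,[(1-p)\phi_0(a)+p\phi_1(a)]=\max_a\Big[\phi_0(a)-\frac{(z\cdot a)^2}{2p}\Big].$$

As $p\to0$, the value $\psi$ tends to the maximum of $\phi_0$ over $z^\perp$, which is $(1-J(B(s_0)))\varphi$. So we can fix $p$ with

$$\psi+2p\varphi\le(1-W+\eta)(1-p)\varphi. \tag{4.3}$$

Then fix $\ell$ so that Lemma 3 applies to both $A_0$ and $A_1$.

*The training set.* Let $m=L\ell$ with $L$ large. Give each example a fixed *position* in $\{1,\dots,\ell\}$, with $L$ examples in each position. Partition the examples uniformly at random into $L$ blocks, each containing one example of every position. Independently give each block type 1 with probability $p$, and type 0 otherwise.

Let $K$ equal $K_{A_\nu}$ on a block of type $\nu$, and let all entries between different blocks be $1/2$. The entrywise logarithm of $2K$ is block diagonal and positive semidefinite, with diagonal $\ln2$. Write it as the Gram matrix of vectors $x_i/\sigma$. Then $K_{ik}=\exp(-\|x_i-x_k\|^2/2\sigma^2)$. On each block let the labels be $\sqrt\ell\,Uy_0\in\{\pm1\}^\ell$.

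Let $\mathcal U$ be the space of vectors of the form $\sqrt\ell\,Ua_r$ on block $r$, for $r=1,\dots,L$. It lies in $H$, contains $y$, and is invariant under $K$. Orthogonal projection onto $\mathcal U$ therefore cannot decrease the objective. On $\mathcal U$ we have

$$f_C=\ell\sum_r\phi_{\nu(r)}(a_r), \tag{4.4}$$

where $\nu(r)$ is the type of block $r$. The analogous formula holds at each $C_j$.

*The record.* Let $\alpha^j$ equal $\sqrt\ell\,Ua^j$ on every block. Since $A_1a^j=A_0a^j$, the entries of $y$, $\alpha^j$ and $F^j$ depend only on positions. They reveal nothing about the blocks or their types.

Changing a type from 0 to 1 leaves $f_{C_j}(\alpha^j)$ unchanged and cannot increase $f^\star_{C_j}$. So the first choice of $a^j$ gives an admissible record. The entries of $F^j$ come in opposite pairs, so $b=0$ in (2.3). By (4.2), the second choice therefore passes (2.4) with tolerance $\epsilon_j'$.

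*The requests.* Fix the random choices of the rule. Call a request a *hit* if it concerns two different examples of one undiscovered block. At a hit, disclose the members and type of that block, which then counts as discovered. The answer to any other request is determined by the earlier disclosures.

Let $q=\lceil pL\rceil\le L/2$, and prescribe $q$ request times. Run the rule while answering as if there were no hit at all other times. After $i$ hits, the next prescribed request depends only on the $i$ disclosed blocks. The remaining partition is uniform, so this request is a hit with probability at most $1/(L-i)\le2/L$. Summing over the possible times of the first $q$ hits,

$$\Pr(\text{at least }q\text{ hits})\le\binom{Q(m)}q\Big(\frac2L\Big)^q\le\Big(\frac{6Q(m)}{qL}\Big)^q\longrightarrow0.$$

For large $L$, the expected number of discovered blocks is thus at most $2pL$.

*The error.* Condition on the partition and on all disclosures. The output $\alpha$ is then fixed, while each undiscovered block still has type 1 with probability $p$. After projecting $\alpha$ onto $\mathcal U$, such a block contributes at most $\ell\psi$ to (4.4) in expectation. A discovered block contributes at most $\ell\varphi$. Since $\psi\ge0$,

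$$\mathbb E f_C(\alpha)\le m(\psi+2p\varphi),\qquad\mathbb E f_C^\star\ge m(1-p)\varphi.$$

These bounds persist on averaging over the random choices of the rule. By (4.3), at least one of the finitely many training sets has expected error at least $W-\eta$. ■

Theorems 1 and 2 show that *$W$ is the minimax error of seeding, and span seeding attains it.*

## 5 Bounds for a Given Grid

Define

$$t_{ij}=\frac{|s_i-s_j|}{s_i+s_j},\qquad t_j=t_{0j},\qquad\Pi=\prod_{j=1}^nt_j,\qquad\Lambda_j=(1-t_j^2)\prod_{1\le i\le n,\ i\ne j}\frac{t_i}{t_{ij}}. \tag{5.1}$$

A standard residue computation bounds (3.2) in these terms.

**Theorem 3.** *We have $\Pi\le\beta\le\Pi+\sum_j\Lambda_jr_j$. In particular, $W=J(\Pi)$ when all $\epsilon_j=0$.*

**Proof.** Pass to the unit disc by $\zeta=(s_0-s)/(s_0+s)$. The nodes become real points $\zeta_j$ with $|\zeta_j|=t_j$. Let $P(\zeta)=\prod_j(\zeta-\zeta_j)/(1-\zeta_j\zeta)$. Both $P$ and $-P$ are feasible, so $\beta\ge|P(0)|=\Pi$.

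For any feasible $B$, integrate $B/(\zeta P)$ over circles with radii tending to 1. This gives

$$\Big|\frac{B(0)}{P(0)}+\sum_j\frac{B(\zeta_j)}{\zeta_jP'(\zeta_j)}\Big|\le1.$$

Since $|P'(\zeta_j)|=(1-t_j^2)^{-1}\prod_{i\ne j}t_{ij}$, the upper bound follows. ■

For exact solutions on the grid $C_j=C/\delta^j$, Gauss's product identity shows that, as $n\to\infty$, the product $\Pi$ decreases to

$$\prod_{j\ge1}\frac{1-\delta^{-j/2}}{1+\delta^{-j/2}}=\sum_{i\in\mathbb Z}(-1)^i\delta^{-i^2/2}>0. \tag{5.2}$$

For $\delta=2$, the value $W$ falls from $1/9$ at $n=1$ to a limit of about $9.5\times10^{-5}$.

## 6 Best Grid for a Given Tolerance

With exact solutions, refining the grid below a fixed value $C_0$ drives $W$ to zero at any $C>C_0$. A positive tolerance prevents this. For $0<\epsilon<1$ put $k=\sqrt\epsilon$ and $k'=\sqrt{1-\epsilon}$. Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind with these moduli. For $\delta>1$ define

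$$h=\frac{\pi\mathsf K}{\mathsf K'},\qquad\gamma=\frac2\pi\arcsin\delta^{-1/2},\qquad W_\infty=\operatorname{dn}^2(\gamma\mathsf K',k'). \tag{6.1}$$

We use standard properties of the Jacobi elliptic functions (Olver et al., 2010, chapter 22).

**Theorem 4.** *Let $C=\delta C_0$ and let all tolerances equal $\epsilon$. Every finite grid in $(0,C_0]$ has $W\ge W_\infty$. For the grid $C_j=C_0/\cosh^2((j-1)h)$, $j=1,\dots,n$, the value $W$ decreases to $W_\infty$ as $n\to\infty$. If $\delta=2$, then $W_\infty=\sqrt\epsilon$.*

**Proof.** By scaling take $C_0=1$. The map $s=1/\cosh\tau$ takes the strip $\Sigma=\{|\operatorname{Im}\tau|<\pi/2\}$ onto the right half-plane, identifying only $\tau$ with $-\tau$. Holomorphic functions of $s$ thus correspond to even holomorphic functions on $\Sigma$. Real $\tau$ correspond to $0<s\le1$. The target $s_0=\sqrt\delta$ corresponds to $\tau=i\theta$ with $\theta=\frac\pi2(1-\gamma)$.

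Consider the even function $\rho(\tau)=k\operatorname{cd}(2\mathsf K'\tau/\pi,k)$. It maps $\Sigma$ into the plane with the rays $(-\infty,-1]$ and $[1,\infty)$ removed. It maps the edges of $\Sigma$ into those rays and $\infty$. The map $v\mapsto2v/(1+v^2)$ takes the unit disc conformally onto the same slit plane. So $\rho=2v_\star/(1+v_\star^2)$, where $v_\star$ is even and holomorphic, and $|v_\star|<1$ in $\Sigma$.

Let $r$ be the common value of the $r_j$. The properties of cd give:

1. $v_\star(\tau+h)=-v_\star(\tau)$, and $|v_\star|\to1$ at the edges of $\Sigma$.
2. On the real line, $v_\star$ is real, $|v_\star|\le r$, and $v_\star(jh)=(-1)^jr$ for $j\in\mathbb Z$.
3. The zeros of $v_\star'$ in $\Sigma$ are the points $jh$, and they are simple.

Also $\rho(it)=k/\operatorname{dn}(2\mathsf K't/\pi,k')$ is real, with positive derivative for $0<t<\pi/2$. The identity

$$\operatorname{dn}(u,k')\operatorname{dn}(\mathsf K'-u,k')=k \tag{6.2}$$

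gives $\rho(i\theta)^2=W_\infty$. By property 2, $v_\star$ is feasible in (3.2) for every grid in $(0,1]$. Hence $W\ge W_\infty$.

For the stated grids $W$ is nonincreasing in $n$. By Montel's theorem, a subsequence of the maximizers converges to a function $v$ on $\Sigma$ with $|v|\le1$ and $|v(jh)|\le r$ for all $j\in\mathbb Z$. This function is real on both axes. It suffices to prove $v(i\theta)\le v_\star(i\theta)$. For this we examine

$$\Omega=\frac{v_\star-v}{v_\star'}\qquad\text{on }0<\operatorname{Im}\tau<\pi/2.$$

By reflection, $v_\star$ continues analytically across the upper edge. There $\ln|v_\star|$ vanishes and, by Hopf's lemma, has positive outward derivative. Thus $v_\star/v_\star'$ is a positive multiple of $i$ on that edge. Since $\Omega=(1-v/v_\star)\,v_\star/v_\star'$ and $|v|\le1$, we get $\liminf\operatorname{Im}\Omega\ge0$ there.

On the real line $\Omega$ is real, apart from possible simple poles at the points $jh$. The residues are

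$$\frac{v_\star(jh)-v(jh)}{v_\star''(jh)}\le0.$$

So the principal parts have nonnegative imaginary part above the line, and $\liminf\operatorname{Im}\Omega\ge0$ on the lower edge too.

By periodicity and $|v|\le1$, the function $\Omega$ is bounded outside discs of a fixed small radius about the $jh$. Inside these discs, $\Omega$ minus its principal part is bounded uniformly in $j$. Therefore $\operatorname{Im}\Omega$ is bounded below, and the Phragmén–Lindelöf principle gives $\operatorname{Im}\Omega\ge0$ throughout. At $i\theta$ this reads

$$\frac{v_\star(i\theta)-v(i\theta)}{i\,v_\star'(i\theta)}\ge0.$$

The denominator is positive, so $v(i\theta)\le v_\star(i\theta)$.

Finally, $\delta=2$ gives $\gamma=1/2$, and (6.2) with $u=\mathsf K'/2$ gives $W_\infty=k=\sqrt\epsilon$. ■

Applying Theorem 1 for every $n$ gives a simple consequence: *a subspace of $H$ that contains a point of error at most $\epsilon$ for every $C\le C_0$ contains a point of error at most $\sqrt\epsilon$ for $2C_0$.*

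For other fixed $\delta$, the expansion of dn as $k'\to1$, with $\mathsf K'=\ln(4/k)+o(1)$, gives

$$W_\infty\sim4(\epsilon/16)^\gamma\qquad(\epsilon\to0). \tag{6.3}$$

A step by a factor 4, for example, retains asymptotically one third of the digits. The class $\mathcal S$ is invariant under $s\mapsto1/s$, so decreasing $C$ has the same worst case as increasing it.

## 7 Consequences for SMO

Consider first the rules of Keerthi and Shevade, applied to the exact solution $\alpha$ at $C/\delta$. Expand in eigenvectors of the compression of $K$ to $H$. The error of $c\alpha$ is then a weighted average, over the eigenvalues $\lambda$, of

$$\Big(1-c\,\frac{\lambda+1/C}{\lambda+\delta/C}\Big)^2. \tag{7.1}$$

Its supremum is $(1-1/\delta)^2$ for $c=1$ and $(\delta-1)^2$ for $c=\delta$. For doubling these are $1/4$ and $1$.

Now take their protocol, with $\delta=2$ and the test (2.4) at tolerance $10^{-6}$. Suppose at least eight runs have been completed. Table 1 evaluates (5.1) for five of them.

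Table 1: The quantities in (5.1) for five points of the doubling grid, rounded up.

| $C/C_j$ | 2 | 4 | 8 | 32 | 256 |
|---|---|---|---|---|---|
| $t_j$ | 0.1716 | 0.3334 | 0.4776 | 0.6996 | 0.8824 |
| $\Lambda_j$ | 3.32 | 4.12 | 2.05 | 0.27 | 0.02 |

Here $\Pi<0.01687$ and $r_j<5.001\times10^{-4}$. Theorem 3 gives $\beta<0.02177$, so the seed has error below $4\beta^2<0.0019$ on every training set.

In the other direction, $\epsilon=4.9\times10^{-7}$ has $\epsilon'<10^{-6}$. By Theorems 2 and 4, no rule with $o(m^2)$ kernel evaluations can guarantee an error below $0.0007$ for all records that pass the test. This remains true however many smaller values of $C$ have been solved.

The usual coordinate ascent argument (compare Shalev-Shwartz and Zhang, 2013) converts a seed error into a bound on SMO steps. Take a Gaussian kernel, and let $D=\max_iF_i-\min_iF_i$. A step on the maximal violating pair gains at least $CD^2/(4+4C)$, while (2.3) gives $Dgap\le CmD^2/8$. Each step thus gains at least $Dgap/N$, where $N=m(1+C)/2$.

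From an initial error $\epsilon_0\ge\epsilon$, the error therefore reaches $\epsilon$ within $\lceil N\ln(\epsilon_0/\epsilon)\rceil$ steps. Each later step taken while (2.4) fails gains more than $\epsilon(1-\epsilon)f_C^\star/N$. So SMO stops within

$$N\Big(\ln\frac{\epsilon_0}\epsilon+\frac1{1-\epsilon}\Big)+1 \tag{7.2}$$

steps. At $\epsilon=10^{-6}$ this is about $14.8N$ for a cold start, $13.4N$ for $\epsilon_0=1/4$, and $8.6N$ for the seed above. These figures are upper bounds; we have not run experiments.

## 8 Formulation without $b$

When the threshold is omitted, as is common in kernel ridge regression, $H$ becomes $\mathbb R^m$ and $b=0$ in (2.3). Theorems 1–4 hold with the same $W$, for any $y\ne0$. The proof of Theorem 1 uses only that $H$ is a subspace. In the proof of Theorem 2, the unconstrained optimum lies in $\mathcal U$, and the bound on $f_C(\alpha)$ applies to every $\alpha\in\mathbb R^m$. Theorems 3 and 4 concern only (3.2).

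## 9 Conclusion

We have found the minimax relative dual error of alpha seeding for least squares formulations, for every finite grid and every choice of tolerances. Span seeding attains it without evaluating the kernel. When $C$ is doubled, the best grids supply half of the digits in the worst case, whereas the two rules based on the last solution guarantee less than one digit. The lower bound uses high-dimensional inputs and adversarially chosen solutions that meet the tolerances. Whether it persists in fixed dimension, or for the particular solutions that SMO produces, is left open.

## References

Beckermann, B., and Reichel, L. (2009). *Error estimates and evaluation of matrix functions via the Faber transform,* SIAM Journal on Numerical Analysis, vol. 47.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2011). *Convergence rates for greedy algorithms in reduced basis methods,* SIAM Journal on Mathematical Analysis, vol. 43.

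Brown, H.J., and Grabovsky, Y. (2024). *On feasibility of extrapolation of completely monotone functions,* SIAM Journal on Mathematical Analysis, vol. 56.

Cauer, W. (1958). *Synthesis of Linear Communication Networks.* McGraw-Hill.

Cesa-Bianchi, N., Mansour, Y., and Shamir, O. (2015). *On the complexity of learning with kernels,* Conference on Learning Theory.

Chu, B.Y., Ho, C.H., Tsai, C.H., Lin, C.Y., and Lin, C.J. (2015). *Warm start for parameter selection of linear classifiers,* KDD-2015.

Daneshmand, H., Hassani, H., and Hofmann, T. (2017). *Accelerated dual learning by homotopic initialization,* arXiv:1706.03958.

DeCoste, D., and Wagstaff, K. (2000). *Alpha seeding for support vector machines,* KDD-2000.

Fernandez, M., Woodruff, D.P., and Yasuda, T. (2019). *Tight kernel query complexity of kernel ridge regression and kernel k-means clustering,* International Conference on Machine Learning.

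Fischer, P.F. (1998). *Projection techniques for iterative solution of Ax = b with successive right-hand sides,* Computer Methods in Applied Mechanics and Engineering, vol. 163.

Heins, M. (1945). *The problem of Milloux for functions analytic throughout the interior of the unit circle,* American Journal of Mathematics, vol. 67.

Keerthi, S.S., and Shevade, S.K. (2003). *SMO algorithm for least-squares SVM formulations,* Neural Computation, vol. 15 (manuscript dated June 2002).

Knizhnerman, L., Druskin, V., and Zaslavsky, M. (2009). *On optimal convergence rate of the rational Krylov subspace reduction for electromagnetic problems in unbounded domains,* SIAM Journal on Numerical Analysis, vol. 47.

Maday, Y., Patera, A.T., and Turinici, G. (2002). *A priori convergence theory for reduced-basis approximations of single-parameter elliptic partial differential equations,* Journal of Scientific Computing, vol. 17.

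Ndiaye, E., Le, T., Fercoq, O., Salmon, J., and Takeuchi, I. (2019). *Safe grid search with optimal complexity,* International Conference on Machine Learning.

Olver, F.W.J., Lozier, D.W., Boisvert, R.F., and Clark, C.W., editors (2010). *NIST Handbook of Mathematical Functions.* Cambridge University Press.

Osipenko, K.Yu. (2000). *Optimal Recovery of Analytic Functions.* Nova Science Publishers.

Richter, H. (1957). *Parameterfreie Abschätzung und Realisierung von Erwartungswerten,* Blätter der Deutschen Gesellschaft für Versicherungsmathematik, vol. 3.

Shalev-Shwartz, S., and Zhang, T. (2013). *Stochastic dual coordinate ascent methods for regularized loss minimization,* Journal of Machine Learning Research, vol. 14.

## Appendix. Pseudocode for Span Seeding.

The procedure below replaces the initialization of SMO. The arrays `oldC`, `oldAlpha` and `oldF` hold the parameter, final point and final cache of each stored run.

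```
procedure SpanSeed(C)
    for j = 1..n
        u[j] = oldF[j] + y + (1/C - 1/oldC[j])*oldAlpha[j];
        g[j] = dot(y, oldAlpha[j]);
    for i = 1..n, j = 1..n
        M[i][j] = dot(oldAlpha[i], u[j]);
    % M may be singular; every solution gives the same seed.
    solve M*c = g;
    alpha  = sum of c[j]*oldAlpha[j];
    Fcache = (sum of c[j]*u[j]) - y;
    dualValue = dot(c, g)/2;
endprocedure
```
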